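# Exact Grassmannian Averaging in High Dimension: Nearly Optimal Round Complexity on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds $M$ agents need to average their $K$-dimensional subspaces of $\mathbb R^N$ *exactly*, when each message holds $NK$ real numbers and local computation is exact. For $N\ge M^2K$, we show that the answer on every connected graph lies between $\Omega(\tau/\log M)$ and $O(\tau)$, where $\tau$ is the time needed for one all-to-all exchange. The lower bound covers every protocol whose messages and outputs are twice continuously differentiable, even if it succeeds only on a set of inputs of positive measure. Both bounds hold for the induced arithmetic mean and, on clustered inputs, for the Fréchet mean. For the induced arithmetic mean they extend to all $N\ge MK$ with an additional factor $M^{0.158}$ in the upper bound. On the hypercube with $N\ge M^2K$, an exact average takes at most $3\log_2M$ rounds, whereas smooth methods built on average consensus, such as Chebyshev filtering, need $\Omega(M)$ consensus calls to be exact.

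## 1 Introduction

Subspaces represent data throughout machine learning, computer vision and signal processing, and averaging them is a basic operation (Marrinan et al., 2014). Two standard averages are the Fréchet mean and the induced arithmetic mean (IAM) of Sarlette & Sepulchre (2009). The IAM is the leading eigenspace of the mean of the projection matrices.

Ancelin et al. (2024) compute the IAM in a network by applying a Chebyshev filter through repeated average consensus. Their algorithm, DRGrAv, uses messages of $NK$ numbers, and its filter is designed with the regime $N\gg MK$ in mind. They prove a filter optimal within a class of polynomials. This leaves open what other protocols with the same message size can do. In particular, must the number of rounds grow with the accuracy, and if not, what does an exact answer cost?

We answer this question for high-dimensional data and smooth protocols. When $N\ge M^2K$, the cost of exact averaging on any connected graph equals its all-to-all routing time, up to a factor $O(\log M)$. The algorithm is simple, and its round count depends on neither the accuracy nor the eigengap.

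Our main contribution is the lower bound. We first find the exact number of scalars that two groups of agents must exchange to compute the IAM. No amount of smooth interaction saves even one scalar over sending the smaller group's sum of projectors and returning the answer. We then show that any graph on which this much information moves quickly also supports fast all-to-all routing.

The lower bounds concern exact computation. At a fixed accuracy, iterative methods can be faster on poorly connected graphs.

## 2 Related Work

Decentralized eigenspace algorithms include DeEPCA (Ye & Zhang, 2021), DRGrAv, and the accelerated method of Aguié et al. (2026). Their iteration counts grow with the accuracy. The optimality results of Ancelin et al. and Aguié et al. concern, respectively, a class of polynomials and a specific iteration.

Communication with smooth real messages was studied by Abelson (1980), whose lower bound is the rank of a mixed Hessian of the output. For our problem that rank is at most $2K(N-K)$, regardless of the number of agents (see the remark after Lemma 3). The closest results we know are due to Luo & Tsitsiklis, who went beyond Abelson's bound for a root of a univariate polynomial (1991) and, for a restricted class of protocols, an entry of a matrix inverse (1993). See Blanc et al. (2026) for recent work on algebraic protocols.

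We pass from two parties to a network with *moving cuts*, a technique of Peleg & Rubinovich (2000) and Das Sarma et al. (2012) formalized by Haeupler et al. (2020). The last paper relates moving cuts to routing time within $O(\log^2k)$ for $k$ equal demands. For uniform demands we lose one logarithm by adapting the argument of Leighton & Rao (1999).

Our algorithms combine known tools: the Gram matrix method of Sirovich (1987), random delays for routing (Leighton et al., 1994), Krylov doubling (Keller-Gehrig, 1985), and linear algebra in the congested clique (Censor-Hillel et al., 2015; Le Gall, 2016).

## 3 Background

### 3.1 Averaging Subspaces

Throughout, $M\ge2$, $1\le K\le N/2$, and $n:=K(N-K)$ is the dimension of the Grassmannian $\mathrm{Gr}(N,K)$. Agent $m$ holds an orthonormal basis $U_m\in\mathbb R^{N\times K}$, with span $[U_m]$ and projector $P_m:=U_mU_m^\top$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\bar P:=\frac1M\sum_mP_m$. The IAM is the leading $K$-dimensional eigenspace of $\bar P$. Its *domain* is the set of inputs with $\lambda_K>\lambda_{K+1}$.

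The Fréchet mean minimizes $\sum_m\mathrm{dist}^2([U_m],\cdot)$, where dist is geodesic distance. We take as its domain the *clustered* inputs, those with $\mathrm{dist}([U_m],[U_1])<\delta_0$ for all $m$. Here $\delta_0=\delta_0(N,K)$ is so small that balls of radius $3\delta_0$ are convex, and on them $\mathrm{dist}^2$ is analytic with positive definite Hessian in each argument. Every minimizer lies within $2\delta_0$ of $[U_1]$, so the mean is unique and analytic on this connected open domain.

### 3.2 Protocols in a Decentralized Network

The agents are the vertices of a known connected graph $\mathcal G$ of diameter $D$. In one round, each agent may send up to $NK$ real numbers to each neighbor. Local computation is exact and free. A protocol is *exact* on an input if every agent outputs its average.

Some regularity is needed, since one real number can encode many. A protocol is *smooth* if its schedule is fixed and every message and output is a $C^2$ function, defined on an open set, of the agent's basis and the numbers it has received.

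Our lower bounds assume only that a smooth protocol is exact on a positive-measure subset of the domain. This has two consequences.

- They apply to protocols that select among countably many smooth branches by an arbitrary measurable rule, and to randomized versions of these. By Fubini's theorem, positive success probability gives a seed and a branch that are exact on a set of positive measure.
- They survive the dual-band promise $\lambda_{K+1}\le\alpha<\beta\le\lambda_K$ of Ancelin et al., for any $0<\alpha<\beta<1$, since these inputs contain an open set.

### 3.3 All-to-All Routing

A *routing* assigns a random path $p_{uv}$ from $u$ to $v$ to each ordered pair of agents. The *load* of an edge $e$ is $\frac1M\sum_{u,v}\Pr[e\in p_{uv}]$.

The *routing time* $\tau=\tau(\mathcal G)$ is the least integer $L$ for which some routing has all path lengths and all loads at most $L$. It measures how long it takes every agent to send a $1/M$ share of its basis to every other agent. Shortest paths give $D\le\tau\le M$.

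## 4 Methods

### 4.1 Motivation

Put $A:=[U_1\ \cdots\ U_M]$. Since $M\bar P=AA^\top$, the IAM is $[AC]$, where $C$ spans the leading $K$-dimensional eigenspace of $\Gamma:=A^\top A$. When $N\ge M^2K$, all of $\Gamma$ fits in one message. The agents hold columns of $A$, whereas $\Gamma$ is a sum over its rows, and one all-to-all exchange converts the first layout into the second.

**Theorem 1.** *Let $\mathcal G$ be any connected graph.*

*(a) If $N\ge M^2K$, the IAM and the Fréchet mean can each be computed exactly, on their whole domains, in $O(\tau)$ rounds.*

*(b) If $N\ge MK$, the IAM can be computed exactly, for almost every input in its domain, in $O_\delta(\tau M^{1-2/\omega+\delta})$ rounds for any $\delta>0$. Here $\omega<2.373$ is the matrix multiplication exponent, so $O(\tau M^{0.158})$ rounds suffice.*

These algorithms move nearly all of the data, which may seem wasteful for an answer with only $n$ parameters. The next theorem shows that this much communication is needed. For $s\ge1$, let $r:=\min\{sK,N\}$ and

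$$
d_s:=rN-\frac{r(r-1)}2-e_s,\qquad e_1:=\frac{K(K+1)}2,\quad e_2:=K,\quad e_s:=1\ \ (s\ge3).
$$

This is the dimension of the set of sums of $s$ rank-$K$ projectors. In all three cases $d_s\ge rN/2$.

**Theorem 2.** *Let $S,S'$ be disjoint nonempty sets of agents and $s:=\min\{|S|,|S'|\}$. Alice is given all inputs outside $S'$, Bob is given all inputs outside $S$, and both must output the average. Consider smooth two-party protocols that are exact on a positive-measure subset of the domain.*

*(a) For the IAM, the least possible number of scalars exchanged is exactly $d_s+n$. It is attained in a neighborhood of almost every input in the domain.*

*(b) For the Fréchet mean with $sK\le N/2$, at least $sNK/4$ scalars are exchanged.*

The proof tracks the directions in which each party can still move the answer without changing the transcript. These form two decreasing chains of subspaces, and each message changes at most one chain. This forces a product of two Hessian perturbations to be nilpotent. Its trace therefore vanishes, which gives a rank bound.

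**Theorem 3.** *Let $N\ge MK$ and let $\mathcal G$ be any connected graph. A smooth $R$-round protocol for either average that is exact on a positive-measure subset of the domain satisfies*

$$
R\ge\max\left\{\frac D2,\ \frac{\tau}{600\log_2M}\right\}.
$$

All three theorems are proved in Appendix B. For $N\ge M^2K$, they determine the round complexity on every graph within $O(\log M)$. For the IAM with $MK\le N<M^2K$, improving Theorem 3 by a fixed power of $M$ on any infinite family of graphs would imply $\omega>2$.

### 4.2 Transposed Averaging Algorithms

**Algorithm 1: Transposed Grassmannian Averaging**

**Input:** $\{U_m\}_{m=1}^M$. **Output:** the average, at every agent.

1. Partition the row indices into sets $I_1,\dots,I_M$ of size at most $\lceil N/M\rceil$.
2. Agent $m$ routes the rows $I_j$ of $U_m$ to agent $j$, who assembles $A_j:=A[I_j,:]$.
3. Sum $\Gamma=\sum_jA_j^\top A_j$ along a breadth-first tree and broadcast it.
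4. Every agent computes the same $C\in\mathbb R^{MK\times K}$. For the IAM, $C$ spans the leading eigenspace of $\Gamma$. For the Fréchet mean, choose $\hat A\in\mathbb R^{N\times MK}$ with $\hat A^\top\hat A=\Gamma$, and let $[\hat AC]$ be the Fréchet mean of its $M$ blocks.
5. Gather the blocks $A_jC$ along the tree, broadcast them, and output $[AC]$.

When $\Gamma$ is too large for one message, Algorithm 2 in Appendix A keeps it distributed. Both algorithms are smooth near almost every input in the domain, given a local analytic choice of bases. Theorem 3 therefore applies to them.

## 5 Examples

### 5.1 Comparison with Average Consensus

**Routing costs no more than plain gossip.** Let $W$ be a symmetric stochastic matrix supported on $\mathcal G$, with second singular value $\sigma<1$. Put $t:=\lceil\ln(2M)/(1-\sigma)\rceil$, so that all entries of $W^t$ are at least $1/(2M)$. Route from $u$ to $v$ along a $t$-step random walk conditioned to end at $v$, with loops erased. The load of $e$ is at most

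$$
2\sum_u\Pr[\text{the unconditioned walk from }u\text{ uses }e]\le4tW_e\le4t.
$$

Thus $\tau\le4t$. For $N\ge M^2K$, exact averaging costs, up to a constant, at most one run of unaccelerated gossip to accuracy $1/M$.

**Consensus alone is slow.** Suppose agents communicate only through calls to exact average consensus on $NK$ numbers, which may be arbitrary smooth functions of their data and history. Two halves of the network can simulate a call by exchanging $2NK$ scalars. By Theorem 2, the exact IAM requires at least $\frac14\min\{\lfloor M/2\rfloor,N/K\}$ calls. Both averages require $\Omega(M)$ calls when $N\ge MK$.

### 5.2 Specific Communication Graphs

**Vertex-transitive graphs.** Choose each $p_{uv}$ uniformly among shortest paths. By symmetry, $\frac1M\sum_{u,v}\Pr[w\in p_{uv}]\le D+1$ for every vertex $w$, so $\tau\le D+1$. For $N\ge M^2K$ the round complexity is therefore $\Theta(D)$. This includes cycles and hypercubes.

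**The hypercube.** For $N\ge M^2K$, Algorithm 1 can be run in $3\log_2M$ rounds. Step 2 corrects one address bit per round, so each directed edge carries $M/2$ pieces of size at most $2NK/M$. Steps 3 and 5 each take $\log_2M$ rounds by recursive doubling.

**Trees.** Let $s_*$ be the largest size of the smaller side of an edge. For all $K\le N/2$, the round complexity of the exact IAM is

$$
\Theta\big(D+\min\{s_*,N/K\}\big).
$$

For the lower bound, Theorem 2 gives $2NKR\ge d_{s_*}$, and $R\ge D/2$ holds in every dimension (Section B.3). For the upper bound, root the tree at a centroid, so that each branch has at most $s_*$ agents. Pipeline either all bases or the sum of the projectors to the root, and broadcast the answer. On a complete binary tree with $N\ge MK$, the exact IAM thus takes $\Theta(M)$ rounds, although a Euclidean mean takes $O(\log M)$.

## 6 Reproducibility Statement

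This paper reports no experiments. Beyond textbook facts, the proofs use the matrix multiplication theorem stated in Appendix A and two geometric formulas stated in Section B.2. We make no claim about floating-point stability, and Algorithm 2 is intended only as a complexity bound. The decentralized experiment of Ancelin et al. has $N<MK$, so it lies outside Theorems 1 and 3.

## A Additional Algorithms

In a *clique round*, every agent sends one $K\times K$ block to every other agent. We use Theorem 1 and Lemma 10 of Censor-Hillel et al. (2015), over the ring $\mathbb R^{K\times K}$. They show that two $M\times M$ block matrices can be multiplied in $O_\delta(M^{1-2/\omega+\delta})$ clique rounds, for any $\delta>0$. Agent $m$ starts with block row $m$ of both factors and ends with block row $m$ of the product. The schedule is fixed, and the messages are polynomials in the entries.

Let $E_1$ be the first $K$ columns of $I_{MK}$, and let $\mathcal K_i:=[E_1,\Gamma E_1,\dots,\Gamma^{i-1}E_1]$.

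**Algorithm 2: Transposed Averaging with a Distributed Gram Matrix**

**Input:** $\{U_m\}_{m=1}^M$ with $N\ge MK$. **Output:** the IAM, at every agent.

1. Pad $A$ with zero rows and split it into $q:=\lceil N/(MK)\rceil$ square slabs $A^{(j)}$. Exchange blocks so that agent $m$ also holds block row $m$ of each slab.
2. Compute $\Gamma=\sum_jA^{(j)\top}A^{(j)}$, running the $q$ products in parallel.
3. Compute $\mathcal K_{2M}$ using $\mathcal K_{2i}=[\mathcal K_i,\Gamma^i\mathcal K_i]$ and repeated squaring.
4. Agent 1 now holds $E_1^\top\Gamma^jE_1$ for $j<2M$, and hence $\mathcal K_M^\top\Gamma\mathcal K_M$ and $\mathcal K_M^\top\mathcal K_M$. It broadcasts a basis $Y$ of the leading $K$-dimensional generalized eigenspace of this pair.
5. Agent $m$ computes block $C_m$ of $C:=\mathcal K_MY$. Sum and broadcast $\sum_mU_mC_m$.

## B Auxiliary Theorems

**Lemma 1.** *If $N\ge M$, every agent can deliver up to $2NK/M$ scalars to every other agent within $201\tau$ rounds, using a fixed schedule.*

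*Proof.* Each scalar independently chooses a path from an optimal routing and a uniform starting round in $\{1,\dots,200\tau\}$. It then moves without waiting. The expected number crossing a given edge in a given round is at most $\frac{2NK}M\cdot\frac{M\tau}{200\tau}=\frac{NK}{100}$.

By Chernoff's bound, this number reaches $NK$ with probability at most $(e/100)^{NK}\le36^{-M}$. There are at most $101M^3<36^M$ pairs of an edge and a round, so some choice overloads none of them. ∎

**Lemma 2.** *On an open subset of Euclidean space:*

*(i) The gradient of a $C^1$ function vanishes almost everywhere on its zero set.*

*(ii) A $C^1$ matrix function $Q$ satisfies $(\partial_\zeta Q)\ker Q\subseteq\operatorname{im}Q$ for all directions $\zeta$, at almost every point.*

*Proof.* The zeros with nonzero gradient form a hypersurface, which proves (i).

Apply (i) to every minor of $Q$, and fix a point outside the exceptional sets. Change bases so that $Q=\operatorname{diag}(I_k,0)$ there. The new minors of order $k+1$ are linear combinations of the old ones, so their derivatives vanish. For $i,j>k$, the minor that borders $I_k$ with row $i$ and column $j$ has derivative $\partial_\zeta Q_{ij}$. Hence the lower right block of $\partial_\zeta Q$ is zero. ∎

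**Lemma 3.** *Let $F(x,z)$ and $G(y,z)$ be analytic maps into $\mathbb R^n$. Let $z(x,y)\in\mathbb R^n$ be an analytic solution of $F+G=0$ along which $H:=\partial_zF+\partial_zG$ is invertible. Define*

$$
b(\xi,\eta):=\operatorname{tr}\big(H^{-1}(\partial_\xi\partial_zF)H^{-1}(\partial_\eta\partial_zG)\big),\qquad \xi\in\ker\partial_xF,\quad\eta\in\ker\partial_yG,
$$

*where all derivatives of $F$ and $G$ are partial derivatives.*

*Suppose Alice holds $x$, Bob holds $y$, and a smooth protocol with $c$ scalars lets both output $z(x,y)$ on a measurable set $\Sigma$. Then $c\ge2n+\operatorname{rank}b$ at almost every point of $\Sigma$ where $\partial_xF$ and $\partial_yG$ have rank $n$.*

*Proof.* Write the scalars in order as $\mu_t=\phi_t(x,\mu_{<t})$ or $\mu_t=\psi_t(y,\mu_{<t})$, according to the sender. Let $J_t(x,y)$ have as rows the partial derivatives $\partial_x\phi_j(x,\mu_{<j})$ of Alice's messages with $j\le t$. Put $X_t:=\ker J_t$, and define $Y_t$ in the same way for Bob. Then

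$$
\operatorname{codim}X_c+\operatorname{codim}Y_c\le c. \tag{1}
$$

By induction and the chain rule, $\mu_1,\dots,\mu_t$ have zero derivative along $X_t$ and along $Y_t$. Since $J_t$ depends on $y$ only through these messages,

$$
\partial_{\eta'}J_t=0\qquad(\eta'\in Y_t). \tag{2}
$$

By Lemma 2, after discarding a null set we may assume two things. Both outputs have the same first derivatives as $z$. Also, Lemma 2(ii) holds for each stacked matrix $Q_t:=\begin{bmatrix}J_t\\ \partial_xz\end{bmatrix}$ and for its counterpart for Bob. Fix such a point and define

$$
\mathcal A_t:=(\partial_xz)X_t,\qquad\mathcal B_t:=(\partial_yz)Y_t.
$$

Differentiating $F+G=0$ gives

$$
\partial_xF+H\,\partial_xz=0, \tag{3}
$$

so $\mathcal A_0=\mathbb R^n$. Bob's output depends on $x$ only through the messages, so $\mathcal A_c=0$. Likewise $\mathcal B_c=0$. In particular, $X_c\subseteq\ker\partial_xF$ and $Y_c\subseteq\ker\partial_yG$.

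Fix $\xi\in X_c$ and $\eta\in Y_c$, and put $\Phi:=-H^{-1}\partial_\xi\partial_zF$ and $\Psi:=-H^{-1}\partial_\eta\partial_zG$. Apply (3) to $\xi$ and differentiate in any $y$-direction $\eta'$. The term containing the derivative of $H$ vanishes, because $\partial_\xi z=0$ at our point. This leaves

$$
\partial_{\eta'}\partial_\xi z=\Phi\,\partial_{\eta'}z. \tag{4}
$$

Now let $\eta'\in Y_t$. Since $\xi\in\ker Q_t$, Lemma 2(ii), (2) and (4) give a vector $\xi'$ with $J_t\xi'=0$ and $\partial_{\xi'}z=\Phi\,\partial_{\eta'}z$. Thus $\Phi\mathcal B_t\subseteq\mathcal A_t$. Symmetrically, $\Psi\mathcal A_t\subseteq\mathcal B_t$.

If Alice sends message $t+1$, then $\mathcal B_{t+1}=\mathcal B_t$. If Bob sends it, then $\mathcal A_{t+1}=\mathcal A_t$. In both cases

$$
\Phi\Psi\,\mathcal A_t\subseteq\mathcal A_{t+1}.
$$

Therefore $\Phi\Psi$ is nilpotent, and $b(\xi,\eta)=\operatorname{tr}(\Phi\Psi)=0$.

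We have shown that $b$ vanishes on $X_c\times Y_c$. Its rank is then at most $(\operatorname{codim}X_c-n)+(\operatorname{codim}Y_c-n)$, and (1) finishes the proof. ∎

*Remark.* The derivation of (4) holds for every $\xi\in\ker\partial_xF$. So the mixed Hessian of any scalar function of $z$ vanishes on $\ker\partial_xF\times\ker\partial_yG$, and has rank at most $2n$. This is why Abelson's bound does not suffice.

**Lemma 4.** *Suppose that, on a connected open set $\Omega\subseteq\mathrm{Gr}(N,K)^M$, the average is an analytic minimizer of $\sum_mf([U_m],\cdot)$ with positive definite Hessian, and that $f$ is analytic at the points involved. Let $S,S'$ be disjoint sets of $s$ agents. Write $f_S(x,z)$ for the cost of the tuple $x$ held by $S$, in a chart $z$ of $\mathrm{Gr}(N,K)$.*

*Suppose that at some input in $\Omega$ the sets $S$ and $S'$ hold the same tuple. Suppose also that, with $z$ fixed at its average, $x\mapsto\nabla_zf_S$ has rank $n$ there and $x\mapsto(\nabla_zf_S,\nabla_z^2f_S)$ has rank $d$.*

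*Then every smooth two-party protocol, in the setting of Theorem 2, that is exact on a positive-measure subset of $\Omega$ exchanges at least $d+n$ scalars.*

*Proof.* Let $y$ be the tuple held by $S'$. Put $F:=\nabla_zf_S$, and let $G$ be the gradient of the remaining cost. At the given input, use the same coordinates for $x$ and $y$. Then $b$ is symmetric and

$$
b(\xi,\xi)=\big\|H^{-1/2}(\partial_\xi\nabla_z^2f_S)H^{-1/2}\big\|_F^2.
$$

Hence $\operatorname{rank}b=d-n$ there.

We now transfer this to almost every input. Let $\tilde b$ be the matrix of the same trace formula on all pairs $(\xi,\eta)$. Row and column elimination gives

$$
\operatorname{rank}\begin{bmatrix}\tilde b&(\partial_xF)^\top\\ \partial_yG&0\end{bmatrix}=\operatorname{rank}\partial_xF+\operatorname{rank}\partial_yG+\operatorname{rank}b.
$$

These ranks do not depend on the charts, since on the two kernels all Hessians in the definition of $b$ are taken at critical points. A rank given locally by analytic matrices attains its maximum almost everywhere on a connected manifold. Apply this to $\partial_xF$, to $\partial_yG$, and to the displayed matrix. Almost everywhere in $\Omega$, the first two ranks equal $n$ and $\operatorname{rank}b\ge d-n$.

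Using bases in place of subspaces as inputs changes none of these ranks, because taking the span is a submersion. By Fubini's theorem, fix the inputs outside $S\cup S'$ so that exactness and the rank conditions hold on a set of $(x,y)$ of positive measure. Restrict to charts and apply Lemma 3. ∎

**Lemma 5.** *The map $([U_1],\dots,[U_s])\mapsto\sum_{m\le s}P_m$ has rank $d_s$ almost everywhere.*

*Proof.* The image of its derivative is spanned by the commutators of the $P_m$ with skew-symmetric matrices. Its orthogonal complement therefore consists of the symmetric matrices $X$ that commute with every $P_m$.

Such an $X$ preserves $\mathcal W:=\sum_m[U_m]$, which almost surely has dimension $r$. It is arbitrary on $\mathcal W^\perp$. Since $\binom{N+1}2-\binom{N-r+1}2=rN-r(r-1)/2$, it remains to show that $X|_{\mathcal W}$ has $e_s$ free parameters. This is clear for $s=1$.

For $s\ge2$, almost surely $P_m[U_1]=[U_m]$, so $X|_{[U_1]}$ determines $X|_{\mathcal W}$. This restriction commutes with each $U_1^\top P_mU_1$. For $m\ge2$ these matrices are independent and have densities, because $N\ge2K$.

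The matrix with $m=2$ has simple spectrum, so $X|_{[U_1]}$ is diagonal in its eigenbasis. For $s=2$, all $K$ parameters occur: take $X$ to be scalar on each of the $K$ orthogonal planes spanned by pairs of principal vectors. For $s\ge3$, the matrix with $m=3$ has no zero entry in that eigenbasis. This forces $X|_{\mathcal W}$ to be scalar. ∎

**Lemma 6 (moving cut).** *Give each edge the length $1+k_e$, with integers $k_e\ge0$. If $S$ and $S'$ are at distance greater than $2R$, then the parties of Theorem 2 can smoothly simulate a smooth $R$-round protocol using at most $2NK\sum_ek_e$ scalars. Each party obtains the output of at least one agent.*

*Proof.* Let $h(v)$ be the distance from $S$ to $v$. The state of an agent is its input together with the messages it has received. We maintain that, after round $t\le R$, Bob knows the state of $v$ whenever $h(v)>t$, and Alice knows it whenever $h(v)\le2R-t$. This holds for $t=0$.

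In round $t$, Bob lacks a needed message from $u$ to $v$ only if $h(u)<t<h(v)$. Alice then knows the previous state of $u$ and sends him the message. For an edge $e=\{u,v\}$ this happens at most $k_e$ times, since $|h(u)-h(v)|\le1+k_e$.

Alice lacks a needed message from $u$ to $v$ only if $h(v)\le2R-t\le h(u)-2$. Bob can send it, and this too happens at most $k_e$ times per edge.

After round $R$, Alice knows the states in $S$ and Bob knows those in $S'$. ∎

**Lemma 7.** *Let $R\ge1$. Suppose that, for every real $s>0$ and all integers $k_e\ge0$ with $\sum_ek_e\le s/10$, any two sets of at least $s$ agents are within distance $2R$ under the lengths $1+k_e$. Then $\tau\le600R\log_2M$.*

*Proof.* Put $\Lambda:=R\log_2M\ge1$. By the minimax theorem it suffices to show the following. For any weights $\ell_e\ge0$ with sum 1, there are paths $p_{uv}$ with at most $8\Lambda$ edges such that

$$
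\frac1M\sum_{u,v}\ell(p_{uv})\le560\Lambda. \tag{5}
$$

Let $\rho_s$ be the metric with edge lengths $1+\lfloor s\ell_e/10\rfloor$. The hypothesis applies to it. A path of $\rho_s$-length at most $a$ has at most $a$ edges and $\ell$-weight at most $10a/s$.

*A large cluster.* Work in $\rho_{M/6}$. Pick a remaining vertex, and let $B_i$ be the set of remaining vertices within distance $2Ri$ of it. Take the least $i\ge0$ with $|B_{i+1}|\le2|B_i|$, so that $i\le\log_2M$. Declare $B_i$ a cluster, remove $B_{i+1}$ from the remaining vertices, and repeat.

The clusters cover at least $M/2$ vertices, have diameter at most $4\Lambda$, and are more than $2R$ apart. If all had size below $M/6$, they could be grouped greedily into two sets of size at least $M/6$, contradicting the hypothesis. So some cluster $\mathcal C$ has at least $M/6$ vertices. Any two of them are joined by a path with at most $4\Lambda$ edges and weight at most $240\Lambda/M$.

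*Reaching the cluster.* Let $w(v)$ be the least weight of a path from $v$ to $\mathcal C$ with at most $2R$ edges, or $\infty$ if there is none. Sort these values as $w_1\ge\dots\ge w_M$. Apply the hypothesis to $\mathcal C$ and the first $i$ vertices, with $s=\min\{i,M/6\}$. This gives $w_i\le20R/\min\{i,M/6\}$, and hence

$$
\sum_vw(v)\le20R(7+\ln M)\le160\Lambda.
$$

Join $u$ to $v$ through $\mathcal C$ and erase loops. The path has at most $4R+4\Lambda\le8\Lambda$ edges and weight at most $w(u)+w(v)+240\Lambda/M$. Summing proves (5). ∎

### B.1 Proof of Theorem 1

**(a)** Step 2 of Algorithm 1 takes $O(\tau)$ rounds by Lemma 1. Since $(MK)^2\le NK$, Steps 3 and 5 take $O(D)$ rounds. Correctness for the IAM follows from the singular value decomposition of $A$.

The Fréchet mean is unique, so it is invariant under all orthogonal maps that fix $[A]$ pointwise. If it contained a vector with a nonzero component in $[A]^\perp$, invariance would force it to contain all of $[A]^\perp$. This is impossible, since $N-MK>K$. The mean therefore lies in $[A]$.

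Equal Gram matrices imply $A=Q\hat A$ for some orthogonal $Q$. So the mean of the blocks of $\hat A$ has the form $[\hat AC]$, and the desired mean is $[Q\hat AC]=[AC]$.

**(b)** Since $qK^2\le2NK/M$, Lemma 1 simulates $q$ parallel clique rounds in $O(\tau)$ rounds. Steps 1–3 of Algorithm 2 use $O(\log M)$ successive products, and this logarithm is absorbed into $M^\delta$. Steps 4 and 5 take $O(D)$ rounds, because $Y$ has $MK^2\le NK$ entries.

If $\mathcal K_M$ is invertible, then $\mathcal K_MY$ spans the leading eigenspace of $\Gamma$, and the output is correct. Now $\det\mathcal K_M$ is analytic on the connected manifold of inputs, so it suffices to find one input where it is nonzero.

Take $\Gamma$ block tridiagonal, with diagonal blocks $I$ and adjacent blocks $I/3$. It is positive definite, so it is the Gram matrix of an input when $N\ge MK$. For this input, $\mathcal K_M$ is block triangular with diagonal blocks $3^{-j}I$, $0\le j<M$. ∎

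### B.2 Proof of Theorem 2

For the lower bounds we may shrink $S$ and $S'$ to size $s$, since this only gives the parties more information.

**(a)** The IAM minimizes the sum of the costs $f([U],[V])=-\operatorname{tr}(UU^\top VV^\top)$. We verify the hypotheses of Lemma 4.

*Connectedness.* Let $[V]$ be the IAM of an input in the domain. Move each $[U_m]$ to $[V]$ by scaling its principal angles to zero. Along this motion $V^\top P_mV$ increases and $V_\perp^\top P_mV_\perp$ decreases in the semidefinite order. By the Courant–Fischer theorem,

$$
\lambda_K\ge\lambda_{\min}(V^\top\bar PV)>\lambda_{\max}(V_\perp^\top\bar PV_\perp)\ge\lambda_{K+1}
$$

throughout. So every input is joined within the domain to the connected set of constant tuples.

*Derivatives.* Fix any $[V]$, and let $\Pi(Z)$ project onto $[V+V_\perp Z]$. For a symmetric matrix $E$, with blocks taken in the basis $(V,V_\perp)$,

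$$
\operatorname{tr}(E\,\Pi(Z))=\operatorname{tr}E_{11}+2\langle E_{21},Z\rangle+\langle Z,E_{22}Z-ZE_{11}\rangle+O(\|Z\|^3).
$$

Taking $E=-M\bar P$ at the IAM shows that the Hessian of the cost is positive definite. The eigengap also makes the IAM analytic.

Suppose the linear and quadratic terms both vanish. Then $E_{21}=0$, and every eigenvalue of $E_{22}$ equals every eigenvalue of $E_{11}$. So $E$ is a multiple of $I$. Variations of $\sum_{m\in S}P_m$ have trace zero. Hence $x\mapsto(\nabla_zf_S,\nabla_z^2f_S)$ has the same rank as $x\mapsto\sum_{m\in S}P_m$.

*The special input.* At a constant tuple, $x\mapsto\nabla_zf_S$ has rank $n$, and this persists nearby. Perturb the inputs of $S$ slightly to a tuple where Lemma 5 holds, and copy it to $S'$. Lemma 4 gives the lower bound $d_s+n$.

*The upper bound.* Assume by symmetry that $|S|=s$. Near almost every input, Lemma 5 and the constant rank theorem show that $\sum_{m\in S}P_m$ ranges over a $d_s$-dimensional analytic manifold. Alice sends its coordinates, and Bob returns the $n$ coordinates of the IAM.

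**(b)** Take $f=\frac12\mathrm{dist}^2$, and identify the tangent space at $[V]$ with $\mathbb R^{(N-K)\times K}$. For small $\Delta$, the function $f(\exp_V\Delta,\cdot)$ has gradient $-\Delta$ at $[V]$. Its Hessian there is $I-\frac13\mathcal R_\Delta+O(\|\Delta\|^3)$ (see Pennec, 2018), where the curvature form of the Grassmannian (Wong, 1968) is

$$
\langle Z,\mathcal R_\Delta Z\rangle=\tfrac12\|Z\Delta^\top-\Delta Z^\top\|_F^2+\tfrac12\|Z^\top\Delta-\Delta^\top Z\|_F^2.
$$

Fix a unit vector $a\in\mathbb R^K$, and let $O:=I-2aa^\top$. For $Z=ua^\top$ the form equals $u^\top\Delta O\Delta^\top u+\|\Delta a\|^2\|u\|^2$.

Let $S$ hold the points $\exp_V\Delta_m$, and write $\mathbf\Delta:=[\Delta_1\ \cdots\ \Delta_s]$. The quadratic part of $\nabla_z^2f_S$, as a function of $\mathbf\Delta$, then linearly determines $\mathbf\Delta(I_s\otimes O)\mathbf\Delta^\top$ up to a multiple of the identity.

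Choose $\mathbf\Delta$ with $\sum_m\Delta_m=0$ and rank $r':=(s-1)K\le N-K$. Since $O$ is invertible, the derivative of $\mathbf\Delta\mapsto\mathbf\Delta(I_s\otimes O)\mathbf\Delta^\top$ at this point maps onto the symmetric matrices whose compression to $[\mathbf\Delta]^\perp$ is zero. Its rank is $r'(N-K)-r'(r'-1)/2$.

Give both $S$ and $S'$ the points $\exp_V(\varepsilon\Delta_m)$, and give all other agents $[V]$. For small $\varepsilon>0$ the input is clustered, its mean is $[V]$, and the gradient map has rank $n$. The derivative of the Hessian map, divided by $\varepsilon$, converges to the derivative of its quadratic part. By lower semicontinuity of rank, Lemma 4 applies with

$$
d\ge\max\Big\{n,\ \frac{r'(N-K)}2+\frac{r'}2-1\Big\}.
$$

Using the first term when $s=1$ and the second otherwise, we get $d+n\ge sK(N-K)/2\ge sNK/4$. ∎

### B.3 Proof of Theorem 3

If $D>2R$, apply Lemma 6 to two agents at distance $D$, with all $k_e=0$. This gives a two-party protocol with no communication, contradicting Theorem 2. Hence $R\ge D/2$, and in particular $R\ge1$. This step uses only $K\le N/2$.

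Now let $N\ge MK$ and $\sum_ek_e\le s/10$. Suppose two sets of at least $s$ agents are more than $2R$ apart under the lengths $1+k_e$. Lemma 6 gives a smooth two-party protocol, exact on a set of positive measure, that uses at most $sNK/5$ scalars.

The two sets are disjoint, so the smaller has size $s'$ with $s\le s'\le M/2$. Then $s'K\le N/2$, and for either average Theorem 2 requires at least $s'NK/4>sNK/5$ scalars. This contradiction establishes the hypothesis of Lemma 7, which gives $\tau\le600R\log_2M$. ∎
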